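# Cutting and Slicing Finds Absolute Optimal Solutions of Convex Simple Bilevel Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple bilevel problem minimizes one convex function over the minimizers of another. Zhang, Chen, Xu and Zhang showed that zero-respecting methods cannot approximate its optimal value in general. The known complexity bounds for this task assume an error bound on the lower level. We show that no error bound is needed when the lower level is a convex empirical risk of a linear model. For a polytope domain in $\mathbb R^n$, if the features and constraint normals are integer vectors of norm at most $M$, then $O(n^2\log M+n\log(1/\epsilon))$ first-order queries suffice. The losses may be arbitrarily flat, and the method sees neither the losses nor the features. Under a mild condition on $M$, we prove a matching lower bound for all deterministic algorithms, even with higher derivatives. For explicit losses, including the logistic loss, we also give a polynomial-time algorithm in the bit model.

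## 1 Introduction

We consider the simple bilevel problem

$$\min_{x\in\mathcal Z} f(x)\quad\text{s.t.}\quad x\in\mathcal X_g^*:=\arg\min_{z\in\mathcal Z}g(z),\tag{1}$$

with convex $f,g$ and a compact convex domain $\mathcal Z\subset\mathbb R^n$. Write $f^*$ for its optimal value and $g^*$ for the minimum of $g$ on $\mathcal Z$. Following Zhang et al. [1], a point $\hat x$ is an *$(\epsilon_f,\epsilon_g)$-absolute optimal solution* if

$$|f(\hat x)-f^*|\le\epsilon_f,\qquad g(\hat x)-g^*\le\epsilon_g.\tag{2}$$

Dropping the absolute value gives a *weak optimal solution*. A weak solution can be far from $\mathcal X_g^*$, and its value can be far below $f^*$.

Zhang et al. proved that no dimension-independent number of zero-respecting steps achieves (2). They therefore turned to weak solutions, for which they obtained near-optimal rates. To recover (2), they and others assume a Hölderian error bound, $g(x)-g^*\ge c\cdot\mathrm{dist}(x,\mathcal X_g^*)^\alpha$.

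This assumption is costly even for logistic regression. Take $g(x)=\log(1+\exp(2^Bx))$ on $[-1,1]$. Its minimizer is $-1$, yet $g(-1/2)-g^*<\exp(-2^{B-1})$. An argument that passes through the lower-level gap thus needs exponentially many digits of accuracy. For general convex losses, no Hölderian error bound holds at all.

We show that the size of the curvature need not be controlled if its *directions* are. Our main example is a *ridge sum*

$$g(x)=\sum_{i=1}^m\varphi_i(\langle a_i,x\rangle),\tag{3}$$

where the losses $\varphi_i:\mathbb R\to\mathbb R$ are arbitrary convex functions and the features $a_i$ are integer vectors of norm at most $M$. Rational features can be rescaled to integers, so $\log M$ measures the precision of the data. Both experiments in [1] have this form, as does the smooth hard instance there.

For $\epsilon_f=\epsilon_g=\epsilon$, with Lipschitz constants and diameter normalized, we find absolute optimal solutions using

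1. $O(n^2\log M+n\log(1/\epsilon))$ queries on a polytope with integer normals of norm at most $M$;
2. $O(n^2\log(nM/\epsilon))$ queries on a Euclidean ball.

Our contributions are the following.

- **An upper bound without error bounds** (Theorem 5.2). The Cut-and-Slice Bilevel Optimizer (CS-BiO) attains these rates for every convex Lipschitz $f$. Its query count is independent of the losses and of $m$. It also covers softmax losses and any number of lower levels.
- **A matching lower bound** (Theorem 5.1). The first rate is optimal among deterministic algorithms once $M$ exceeds a fixed polynomial in $n$ and $\log(1/\epsilon)$. If $M$ is unrestricted, no finite bound exists even in the plane (Theorem 4.1).
- **Polynomial time** (Theorem 6.1). For the standard explicit losses, absolute optimal solutions can be computed in time polynomial in the input length and $\log(1/\epsilon)$. In particular, the logistic maximum likelihood estimator can be approximated *in distance* in polynomial time.

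## 2 Related work

**Prior results on weak optimal solutions.** Root-finding methods reach $\tilde O(\epsilon^{-1/2})$ complexity for smooth or composite problems [1, 2, 3], and [1] also obtains $\tilde O(\epsilon^{-2})$ for Lipschitz problems. In dimension $n$, two runs of the center-of-gravity method [4] give a weak solution in $O(n\log(1/\epsilon))$ queries. Theorem 5.1 shows that absolute solutions require an additional term $n^2\log M$.

**Prior results on absolute optimal solutions.** The two-sided guarantees of Jiang et al. [5], Cao et al. [6], Samadi et al. [7] and Zhang et al. [1] use a Hölderian error bound or weak sharpness. So does the recent sharp two-sided analysis of regularization by Song et al. [8]. The resulting rates are dimension-free, but they are polynomial in $1/\epsilon$ and depend on the error-bound constants. Ours depend on $n$, are logarithmic in $1/\epsilon$, and involve no such constants. For logistic regression, the distance guarantees of Freund et al. [9] depend on the curvature at the optimum.

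**Comparison with separable convex optimization.** Hochbaum and Shanthikumar [10] locate a minimizer of an explicitly separable function in time polynomial in the largest subdeterminant of the constraint matrix. This can be exponential in the input length. Chubanov [11] gives a polynomial algorithm whose guarantee, to our knowledge, concerns the objective value. We use the proximity argument of [10] and the superadditivity of separable convex functions, for which see also [12]. Theorem 6.1 combines that argument with the ellipsoid method [13] and a sign-preserving compression in the spirit of Frank and Tardos [14].

**Comparison with lattice-based cutting planes.** Grötschel, Lovász and Schrijver [13] and Jiang [15] alternate cuts with dimension reduction. Our potential, which combines a volume with a lattice determinant, follows [15]. Those methods require a rational solution set of bounded complexity, and every slice contains it. Here the minimizers are arbitrary real points, and a slice usually misses all of them. The new step is to prove that the solution set moves very little anyway.

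## 3 Preliminaries

Norms are Euclidean, $d_H$ is the Hausdorff distance, and $K-K=\{x-y:x,y\in K\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz.

**Assumption 3.1.** The functions $f,g:\mathbb R^n\to\mathbb R$ are convex, and are $C_f$- and $C_g$-Lipschitz on $\mathcal Z$. The domain $\mathcal Z$ is nonempty, convex and compact, with diameter at most $D$.

Let $\mathcal A\subset\mathbb Z^n$ be a finite set that spans $\mathbb R^n$. We write $p\sqsubseteq d$ if $\langle a,p\rangle$ lies between $0$ and $\langle a,d\rangle$ for every $a\in\mathcal A$.

**Definition 3.1.** A convex function $g$ is *$\mathcal A$-aligned* if

$$g(x+p)+g(y-p)\le g(x)+g(y)\qquad\text{whenever }p\sqsubseteq y-x.\tag{4}$$

Alignment is preserved by nonnegative combinations and by enlarging $\mathcal A$.

**Proposition 3.1.** The following functions are $\mathcal A$-aligned:

1. ridge sums with features in $\mathcal A$;
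2. $C^2$ functions whose Hessian is everywhere a nonnegative combination of the matrices $aa^\top$, $a\in\mathcal A$;
3. $\log\sum_j\exp(\langle c_j,x\rangle+b_j)$, if all nonzero differences $c_j-c_l$ belong to $\mathcal A$.

**Assumption 3.2.** The function $g$ is $\mathcal A$-aligned, and all members of $\mathcal A$ have norm at most $M$, where $M\ge2$.

**Assumption 3.3.** The domain $\mathcal Z$ is a polytope defined by inequalities with normals in $\pm\mathcal A$ and real right-hand sides.

Under Assumption 3.3, if $x,y\in\mathcal Z$ and $p\sqsubseteq y-x$, then $x+p$ and $y-p$ also lie in $\mathcal Z$.

**Assumption 3.4 (algorithm class).** The algorithm is deterministic and knows $\mathcal Z$ and the numerical parameters. A first-order query returns the values and arbitrary subgradients of $f$ and $g$ at a chosen point. For sufficiently differentiable functions, an order-$r$ query returns all derivatives of order at most $r$. Computation between queries is unrestricted.

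**Definition 3.2.** For $0<\delta\le D$, a point $\hat x\in\mathcal Z$ is *$\delta$-accurate* if

$$\mathrm{dist}(\hat x,\mathcal X_g^*)\le\delta\qquad\text{and}\qquad|f(\hat x)-f^*|\le2C_f\delta.$$

Such a point satisfies (2) when $\delta\le\min\{\epsilon_f/(2C_f),\epsilon_g/C_g\}$.

Finally, let $\kappa$ bound the norm of every primitive integer vector that is orthogonal to $n-1$ linearly independent members of $\mathcal A$. By Cramer's rule and Hadamard's inequality, we can always take $\kappa=M^{n-1}$. If $\mathcal A$ is the set of rows of a totally unimodular matrix, we can take $\kappa=\sqrt n$. We use the classical conformal decomposition.

**Lemma 3.1.** Every $d\in\mathbb R^n$ is a sum $\sum_j\lambda_jh_j$ of at most $n$ terms, with $\lambda_j>0$, $h_j\in\mathbb Z^n$ and $\|h_j\|\le\kappa$, such that for every $a\in\mathcal A$ each $\langle a,h_j\rangle$ is zero or has the sign of $\langle a,d\rangle$. In particular, $\sum_j\mu_jh_j\sqsubseteq d$ whenever $0\le\mu_j\le\lambda_j$.

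## 4 With unrestricted features, the plane is already hard

The hard instances of [1] have dimension twice the number of iterations. One might therefore hope for a bound in terms of $n$ and $\epsilon$ alone. There is none, even for ridge sums.

**Theorem 4.1.** Let $\mathcal Z=[0,1]^2$ and $f(x)=x_1$. For every deterministic algorithm making at most $N$ order-$r$ queries, there is a $1$-smooth, infinitely differentiable ridge sum $g$ with a unique minimizer on which the output satisfies $|f(\hat x)-f^*|\ge1/2$.

The difficulty of locating solutions in distance is a classical theme [16]. Ridge sums require a special argument because each term acts along entire hyperplanes. A term inserted late in the construction would alter earlier oracle answers. We keep the vector of answers in the *interior* of the set of realizable answers, so that every sufficiently small alteration can be canceled exactly. The proof is in Appendix B.

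## 5 Optimal methods for absolute optimal solutions

The features in Theorem 4.1 grow with $N$. We now determine the complexity when they are bounded.

### 5.1 Lower complexity bound

**Theorem 5.1.** Let $n\ge3$, $r\ge1$, $0<\epsilon\le1/3$ and $M\ge2$ satisfy

$$M\ge n^3\ln M+n^2\ln(1/\epsilon)+3nr.\tag{5}$$

Let $\mathcal Z=[-1,1]^n$ and $f(x)=x_n$. Suppose a deterministic algorithm estimates $f^*$ within $\epsilon$ for every $1$-smooth, infinitely differentiable ridge sum $g$ with integer features of norm at most $M$ and a global minimizer in $\mathcal Z$. Then its worst-case number of order-$r$ queries is

$$\Omega\big(n^2\log M+n\log(1/\epsilon)\big),$$

with a universal implied constant.

Condition (5) holds as soon as the features may have a sufficiently large constant multiple of $\log(nr\log(1/\epsilon))$ bits per entry.

### 5.2 The proposed algorithm

CS-BiO keeps a best point $b$, a subspace $S$, and a localization polytope $K\subseteq b+S$. It cuts $K$ while the integer directions in which $K$ is long span $S$. When they do not, it restricts the problem to their span through $b$.

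**Algorithm 1: Cut-and-Slice Bilevel Optimizer (CS-BiO)**

**Require:** $\mathcal Z$, $D$, $\kappa$, $\delta$.

1. Set $\eta=\delta^2/(n^2\kappa D)$, $K=\mathcal Z$ and $S=\mathbb R^n$. Query any $b\in\mathcal Z$.
2. Set $S'=\mathrm{span}\{h\in\mathbb Z^n:\eta h\in K-K\}$.
3. **Slice.** If $S'\ne S$, set $S=S'$ and $K=K\cap(b+S')$, and go to step 2.
4. If $S=\{0\}$, return $b$.
5. Query the centroid $z$ of $K$. If $(g(z),f(z))$ is lexicographically smaller than $(g(b),f(b))$, set $b=z$.
6. Let $c$ be the first of the returned subgradients $\partial g(z),\partial f(z)$ that is not orthogonal to $S$. If there is none, return $b$.
7. **Cut.** Set $K=K\cap\{x:\langle c,x-z\rangle\le0\}$ and go to step 2.

Write $F=b+S$ for the current affine subspace and $X_F=\arg\min_{\mathcal Z\cap F}g$. Call a state *settled* if

$$b\in X_F\quad\text{and}\quad f(b)\le\min_{X_F}f+C_f\delta.$$

The algorithm does not need to recognize such a state. The next lemma takes the place of an error bound.

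**Lemma 5.1.** Suppose Assumptions 3.1–3.3 hold. If a slice replaces $F$ by $F'$ and no state before this slice was settled, then $d_H(X_F,X_{F'})\le\delta/n$.

The idea is to decompose the vector from an old minimizer to a new one by Lemma 3.1. By (4), every long piece fits inside the current sublevel set, so its direction survives the slice. A second use of (4) shows that moving along the long pieces preserves optimality. Only the short pieces remain.

### 5.3 Total complexity

**Lemma 5.2.** Algorithm 1 stops after at most $2+3n\ln\big((n+1)^5\kappa D^2/\delta^2\big)$ queries.

**Theorem 5.2.** Under Assumptions 3.1–3.3, Algorithm 1 returns a $\delta$-accurate point using $O(n\log(2n\kappa D/\delta))$ first-order queries. With $\kappa=M^{n-1}$, this is

$$O\big(n^2\log M+n\log(D/\delta)\big).$$

In Theorem 5.1 we have $C_f=1$ and $C_g,D\le2\sqrt n$. The two theorems therefore match up to a universal constant. The smooth hard instance of [1] has totally unimodular features, so on a box it is solved in $O(n\log(nD/\delta))$ queries.

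A ball can be replaced by a polytope, whatever the convex function $g$.

**Lemma 5.3.** Let $\mathcal Z$ be a Euclidean ball of diameter $D$, and let $0<\delta\le D$. There is an explicit polytope $\mathcal Z'\subseteq\mathcal Z$, with integer normals of norm at most $2n^2D/\delta$, such that every convex $g$ satisfies

$$d_H\big(\arg\min_{\mathcal Z}g,\ \arg\min_{\mathcal Z'}g\big)\le\delta.$$

**Corollary 5.1.** If $\mathcal Z$ is a Euclidean ball and Assumptions 3.1–3.2 hold, a $\delta$-accurate point can be found in $O(n^2\log(nMD/\delta))$ queries.

**Corollary 5.2.** Let $g_1,\dots,g_J$ be $\mathcal A$-aligned, and let $\mathcal X_g^*$ be obtained by minimizing them successively over $\mathcal Z$. Suppose each query returns first-order information for all objectives. Then Theorem 5.2 and Corollary 5.1 hold with the same bounds, independently of $J$.

## 6 Polynomial time for explicit losses

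The preceding results count exact oracle calls. A Turing machine faces a further difficulty: a logistic slope can have exponentially many leading zeros. We therefore use *floating sums*. These are expressions $\sum_l\rho_l2^{E_l}$, with rational $\rho_l$ and integer $E_l$, all written in binary.

**Definition 6.1.** A family of convex losses is *computable* if, given the description of a loss $\varphi$ and rationals $s<t$, one can find in polynomial time a floating sum in $[\varphi'_+(s),\varphi'_-(t)]$.

The logistic and exponential losses are computable. So are convex piecewise quadratic losses with rational data, such as the squared, hinge, Huber and quantile losses (Appendix D.1).

**Theorem 6.1.** Suppose Assumption 3.1 holds with a given rational $C_f>0$, and that:

1. $\mathcal Z$ is a polytope given by rational inequalities, or a ball with rational center and radius;
2. $g$ is a given ridge sum with rational features and losses from a computable family;
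3. $f$ can be evaluated at rational points in time polynomial in the input length and the number of requested digits.

Then a $\delta$-accurate point can be computed in time polynomial in the input length and $\log(1/\delta)$.

This covers the logistic experiment of [1], for which the authors knew of no solver that gives $f^*$. It also has a single-level consequence.

**Corollary 6.1.** Suppose the $a_i$ are rational and $\sum_{i=1}^m\log(1+e^{\langle a_i,x\rangle})$ has a unique minimizer on $\mathbb R^n$. A point within distance $\delta$ of it can be computed in time polynomial in the input length and $\log(1/\delta)$.

## 7 Conclusion and future work

For convex empirical risks of linear models, absolute optimal solutions can be found without an error bound. On polytopes and under (5), their deterministic query complexity is $\Theta(n^2\log M+n\log(1/\epsilon))$. For the standard explicit losses they can be found in polynomial time.

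Several questions remain. Our lower bound does not cover randomized algorithms or very small $M$, and we do not know the optimal dependence on $\epsilon$ for balls. Algorithm 1 uses exact centroids and lattice computations, and Theorem 6.1 uses the ellipsoid method. Neither is proposed as a practical solver, and it would be valuable to find one with the same guarantee.

## References

[1] H. Zhang, L. Chen, J. Xu, J. Zhang. Functionally constrained algorithm solves convex simple bilevel problems. NeurIPS, 2024. arXiv:2409.06530.

[2] J. Wang, X. Shi, R. Jiang. Near-optimal convex simple bilevel optimization with a bisection method. AISTATS, 2024.

[3] R. Jiang, X. Shi, W. Song, J. Wang. Value-function root-finding algorithms for composite convex simple bilevel optimization. arXiv:2409.08948.

[4] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

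[5] R. Jiang, N. Abolfazli, A. Mokhtari, E. Yazdandoost Hamedani. A conditional gradient-based method for simple bilevel optimization with convex lower-level problem. AISTATS, 2023.

[6] J. Cao, R. Jiang, E. Yazdandoost Hamedani, A. Mokhtari. An accelerated gradient method for convex smooth simple bilevel optimization. NeurIPS, 2024.

[7] S. Samadi, D. Burbano, F. Yousefian. Achieving optimal complexity guarantees for a class of bilevel convex optimization problems. arXiv:2310.12247.

[8] W. Song, X. Shi, R. Jiang. Sharp regularization bounds for simple bilevel optimization: a value function approach. arXiv:2612.28016.

[9] R. Freund, P. Grigas, R. Mazumder. Condition number analysis of logistic regression, and its implications for standard first-order solution methods. arXiv:1810.08727.

[10] D. Hochbaum, J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *J. ACM* 37, 1990.

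[11] S. Chubanov. A polynomial-time descent method for separable convex optimization problems with linear constraints. *SIAM J. Optim.* 26, 2016.

[12] K. Murota, H. Saito, R. Weismantel. Optimality criterion for a class of nonlinear integer programs. *Oper. Res. Lett.* 32, 2004.

[13] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[14] A. Frank, É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* 7, 1987.

[15] H. Jiang. Minimizing convex functions with rational minimizers. *J. ACM* 70. arXiv:2007.01445.

[16] K. Sikorski. *Optimal Solution of Nonlinear Equations*. Oxford University Press, 2001.

[17] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[18] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* 10, 1960.

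[19] C. A. Rogers, G. C. Shephard. Convex bodies associated with a given convex body. *J. London Math. Soc.* 33, 1958.

## A Proofs for Section 3

**Proof of Proposition 3.1.** Let $p\sqsubseteq y-x$ and $q=y-x-p$. Then $\langle a,p\rangle\langle a,q\rangle\ge0$ for all $a\in\mathcal A$.

For item 1, the numbers $\langle a,x+p\rangle$ and $\langle a,y-p\rangle$ lie between $\langle a,x\rangle$ and $\langle a,y\rangle$ and have the same sum as these two. Convexity gives (4) for each term.

For item 2,

$$g(x)+g(y)-g(x+p)-g(y-p)=\int_0^1\!\!\int_0^1p^\top\nabla^2g(x+sp+tq)\,q\,ds\,dt\ge0.$$

For item 3, the Hessian equals $\frac12\sum_{j,l}\pi_j\pi_l(c_j-c_l)(c_j-c_l)^\top$, where $\pi$ is the vector of softmax probabilities. Item 2 applies. ∎

**Proof of Lemma 3.1.** Consider the cone of all $h$ such that, for each $a\in\mathcal A$, the number $\langle a,h\rangle$ is zero or has the sign of $\langle a,d\rangle$. It is polyhedral and contains $d$. It is pointed because $\mathcal A$ spans $\mathbb R^n$. Each extreme ray is orthogonal to $n-1$ independent members of $\mathcal A$, so it has an integer generator of norm at most $\kappa$. Carathéodory's theorem for cones gives the decomposition. ∎

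## B Proofs of the lower bounds

### B.1 A resisting oracle for ridge sums

**Lemma B.1.** Let $k,N,r\ge1$, $\sigma>0$ and $M\ge(\sigma+3)(N+r)\sqrt k$. Suppose at most $N$ points $y_1,y_2,\ldots\in\mathbb R^k$ are queried adaptively. Starting from a box $Q_0$, suppose that before the $t$-th answer a full-dimensional box $Q_t\subseteq Q_{t-1}$ is chosen with

$$\mathrm{dist}(y_t,Q_t)\ge\mathrm{diam}(Q_t)/\sigma.\tag{6}$$

Then order-$r$ answers can be given online with the following property. For every $c$ in the last box, there is a $2$-smooth, infinitely differentiable ridge sum $G_c$, with integer features of norm at most $M$, that agrees with all answers and has $c$ as its unique minimizer.

**Proof.** For a box $Q$, let $\mathcal G(Q)$ be the set of finite sums $\sum_i\varphi_i(\langle a_i,\cdot\rangle)$ such that:

- each $a_i$ is an integer vector of norm at most $M$;
- each $\varphi_i$ is nonnegative, convex and infinitely differentiable, and vanishes on $\langle a_i,Q\rangle$;
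- $\sum_i\|a_i\|^2\sup\varphi_i''\le1$.

This set is convex, contains $0$, and grows when $Q$ shrinks. Let $\mathcal J_tG$ list the degree-$r$ Taylor polynomials of $G$ at the distinct points among $y_1,\dots,y_t$.

*Step 1: $\mathcal J_t\mathcal G(Q_t)$ has nonempty interior.* It suffices to show that this set spans the space of all such lists.

Fix a queried point $y$, and put $d=\mathrm{dist}(y,Q_t)$. The boxes are nested, so (6) gives $d>0$ and $\mathrm{diam}(Q_t)\le\sigma d$. Let $v$ be the unit vector pointing to $y$ from its projection onto $Q_t$. Put $\rho=(N+r)\sqrt k$.

Let $\Gamma$ be the grid whose $i$-th coordinate ranges over the $N+r$ consecutive integers starting at $\lceil(\sigma+2)\rho v_i\rceil$. Each $a\in\Gamma$ is within distance $\rho$ of $(\sigma+2)\rho v$. Hence $\|a\|\le M$, and for all $w\in Q_t$,

$$\langle a,y-w\rangle\ge(\sigma+2)\rho d-\rho(1+\sigma)d>0.$$

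Call $a\in\Gamma$ *private* if $\langle a,y-y'\rangle\ne0$ for every queried point $y'\ne y$. Fix a private $a$ and a degree $0\le j\le r$, and put $u_0=\max_{w\in Q_t}\langle a,w\rangle$. Choose an infinitely differentiable $\chi$ with compact support in $(u_0,\infty)$ that equals $(u-\langle a,y\rangle)^j$ near $\langle a,y\rangle$ and vanishes near every $\langle a,y'\rangle$.

Take an infinitely differentiable majorant of $|\chi''|$ with compact support in $(u_0,\infty)$, and integrate it twice from $u_0$ to get $\psi$. Both $\psi$ and $\psi+\chi$ are convex, have bounded second derivative, and vanish on $(-\infty,u_0]$. They are therefore nonnegative. Thus $\chi(\langle a,\cdot\rangle)$ lies in the span of $\mathcal G(Q_t)$. Its Taylor polynomial is $\langle a,\cdot-y\rangle^j$ at $y$ and zero at the other queried points.

As $a$ ranges over the private vectors, the powers $\langle a,\cdot\rangle^j$ span all homogeneous polynomials of degree $j$. Otherwise some nonzero polynomial $P(a)$ of degree $j$ would vanish at every private $a$. Then

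$$P(a)\prod_{y'\ne y}\langle a,y-y'\rangle$$

would be a nonzero polynomial of degree less than $N+r$ that vanishes on $\Gamma$. This is impossible for a grid with $N+r$ values in each coordinate. Step 1 follows.

*Step 2: answering the queries.* We keep the list of answers $\omega_t$ in the interior of $\mathcal J_t\mathcal G(Q_t)$. This is vacuous for $t=0$, and it survives shrinking the box. A repeated query receives its previous answer.

For a new query, deleting the last Taylor polynomial maps $\mathcal J_{t+1}\mathcal G(Q_{t+1})$ onto $\mathcal J_t\mathcal G(Q_{t+1})$. The latter set contains $\omega_t$ in its interior. A linear map sends the relative interior of a convex set onto the relative interior of its image [17, Theorem 6.6]. By Step 1, $\omega_t$ therefore extends to an interior point $\omega_{t+1}$, which supplies the answer.

*Step 3: placing the minimizer.* Let $t$ be the last index, let $c\in Q_t$, and put $q_c=\frac12\|\cdot-c\|^2$. This is a ridge sum in the coordinate directions. Since $\omega_t$ is interior, for small $\mu\in(0,1]$ there is $G\in\mathcal G(Q_t)$ with $\mathcal J_tG=\omega_t-\mu\mathcal J_tq_c$. Then $G_c=G+\mu q_c$ agrees with every answer and is $2$-smooth. It is nonnegative and vanishes only at $c$. ∎

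### B.2 Proofs of Theorems 4.1 and 5.1

Both proofs use nested boxes, as in [4]. To *trim* a coordinate, replace that side of the box by whichever of its two outer thirds is farther from the query. The query is then at distance at least one sixth of the old side length from the new box.

**Proof of Theorem 4.1.** Start with $Q_0=[0,1]^2$ and always trim the second coordinate. Condition (6) holds with $\sigma=3^{N+1}$. Apply Lemma B.1 with $M$ sufficiently large, halving all answers.

The last box contains points $c$ with $c_1=0$ and with $c_1=1$. The corresponding functions $g=G_c/2$ give identical answers and have $f^*=0$ and $f^*=1$. The common output errs by at least $1/2$ on one of them. ∎

**Proof of Theorem 5.1.** Set

$$k=\lfloor n/3\rfloor,\qquad k'=n-2k,\qquad H=\lfloor M/2\rfloor,\qquad T=\Big\lfloor\log_3\frac{H^{k'}}{3\epsilon}\Big\rfloor.$$

Condition (5) forces $M>100$, so $H/3\ge\sqrt M$. Hence $T\ge\frac12\log_3(M^{k/2}/\epsilon)$. It suffices to defeat every algorithm that makes at most $kT/2$ queries.

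Use Lemma B.1 in dimension $k$, with $N=kT$ and $Q_0=[0,1]^k$, trimming the coordinates cyclically. The side being trimmed is always a longest side, so (6) holds with $\sigma=6\sqrt k$. The hypothesis on $M$ follows from (5), because

$$(\sigma+3)(N+r)\sqrt k\le9k(kT+r)\le n^2\big(n\ln M+\ln(1/\epsilon)\big)+3nr.$$

Every side of the last box has length at least $3^{-T}\ge3\epsilon H^{-k'}$.

Write $x=(y,z,u)\in\mathbb R^k\times\mathbb R^k\times\mathbb R^{k'}$. For $c,c'$ in the last box, define

$$g_{c,c'}(x)=\frac{G_c(y)+G_{c'}(z)}4+\nu\Big[\big(u_1-H(y_1-z_1)\big)^2+\sum_{j<k'}(u_{j+1}-Hu_j)^2\Big].$$

Here $\nu>0$ is fixed in advance so that the second term is $\frac12$-smooth. Then $g_{c,c'}$ is a $1$-smooth ridge sum with integer features of norm at most $M$.

Answer each query $(y,z,u)$ by submitting both $y$ and $z$ to the same resisting oracle. This uses at most $N$ submissions, and the answers are consistent with every $g_{c,c'}$.

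The unique global minimizer of $g_{c,c'}$ has $y=c$, $z=c'$ and $u_j=H^j(c_1-c_1')$. We may choose $c_1-c_1'$ to be $0$ or $3\epsilon H^{-k'}$. In both cases the minimizer lies in $\mathcal Z$, and $f^*$ equals $0$ or $3\epsilon$ respectively. No estimate is within $\epsilon$ of both. ∎

## C Proofs for Sections 5.2 and 5.3

We prove Corollary 5.2 at the same time by allowing $g=(g_1,\dots,g_J)$, with values compared lexicographically. This order is total and respects addition and positive scaling. Coordinatewise inequalities imply lexicographic ones, so convexity and (4) hold in this order. In step 6, $c$ is now the first of $\partial g_1(z),\dots,\partial g_J(z),\partial f(z)$ that is not orthogonal to $S$. Each $X_F$ is still nonempty, compact and convex.

### C.1 Correctness

Throughout the algorithm $K\subseteq F$, and hence $S'\subseteq S$. Updating $b$ does not change $F$. We also have

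$$K\supseteq W:=\{x\in\mathcal Z\cap F:(g(x),f(x))\le_{\rm lex}(g(b),f(b))\}.\tag{7}$$

Indeed, slices preserve (7). At a cut, $z$ minimizes on $F$ every objective preceding the one that supplies $c$. A removed point is no better than $z$ in those objectives and strictly worse in the next one. It is therefore lexicographically worse than $z$, and hence worse than $b$.

**Proof of Lemma 5.1.** Put $\tau=\delta/(n^2\kappa)$ and $\theta=\delta/D$, so that $\eta=\theta\tau$. Let

$$L=\{x\in\mathcal Z\cap F:g(x)\le g(b)\}.$$

*Step 1: in an unsettled state, $\theta(L-L)\subseteq K-K$.* Let $w$ minimize $f$ on $X_F$, and consider the set $w+\theta(L-w)$.

If $b\notin X_F$, then $g(w)<g(b)$. For $x\in L$ and $0\le t<1$, convexity gives $g(w+t(x-w))<g(b)$, so this point lies in $W$. Since $K$ is closed, (7) gives $w+\theta(L-w)\subseteq K$.

If $b\in X_F$, then $L=X_F$ and $f(b)>f(w)+C_f\delta$. Every point of $w+\theta(L-w)$ lies in $L$ and is within $\delta$ of $w$, so it lies in $W\subseteq K$. In both cases Step 1 follows.

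*Step 2: long pieces survive.* We prove by induction that, up to the first settled state,

$$x,y\in L,\quad h\in\mathbb Z^n,\quad\tau h\sqsubseteq y-x\quad\Longrightarrow\quad h\in S.\tag{8}$$

Initially $S=\mathbb R^n$. Between slices, $S$ is fixed and $L$ can only shrink.

Consider a slice from an unsettled state, and take $x,y,h$ as in (8), with $L$ taken before the slice. By induction $h\in S$, so $x+\tau h$ and $y-\tau h$ lie in $\mathcal Z\cap F$. By (4), at least one of them lies in $L$. Hence $\tau h\in L-L$. Step 1 gives $\eta h\in K-K$, so

$$h\in S'.\tag{9}$$

The slice only shrinks $L$, so (8) holds after it.

*Step 3: comparing the solution sets.* Take any $x\in X_F$ and $y\in X_{F'}$. Both lie in $L$, because $b\in\mathcal Z\cap F'$. Decompose $y-x=\sum_j\lambda_jh_j$ by Lemma 3.1, and set

$$p=\sum_{j:\,\lambda_j\ge\tau}\lambda_jh_j.$$

Each $h_j$ in this sum satisfies $\tau h_j\sqsubseteq y-x$, so $p\in S'$ by (9). Also $p\sqsubseteq y-x$. Therefore $x+p\in\mathcal Z\cap F$ and $y-p\in\mathcal Z\cap F'$, which gives

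$$g(x+p)\ge g(x),\qquad g(y-p)\ge g(y).$$

By (4), both are equalities. Thus $x+p\in X_F$ and $y-p\in X_{F'}$. Their distances from $y$ and $x$, respectively, both equal $\|y-x-p\|\le n\kappa\tau=\delta/n$. ∎

### C.2 Counting the queries

We use three classical facts about a $d$-dimensional convex body $K$ with centroid $z$.

- **Grünbaum's inequality [18].** A halfspace whose boundary passes through $z$ contains at most a $1-1/e$ fraction of the volume.
- **The Minkowski–Radon inequality.** For every linear function $\ell$, we have $\ell(z)-\min_K\ell\ge(\max_K\ell-\min_K\ell)/(d+1)$.
- **The Rogers–Shephard inequality [19].** If $E$ is an affine subspace of codimension $k$, and $\Pi$ is the orthogonal projection onto the complement of its direction, then
$$\mathrm{vol}_{d-k}(K\cap E)\,\mathrm{vol}_k(\Pi K)\le\binom dk\mathrm{vol}_d(K).$$

Applying the last fact to lines and inducting on $d$ gives

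$$v_1,\dots,v_d\in K-K\quad\Longrightarrow\quad\mathrm{vol}_d(K)\ge|\det(v_1,\dots,v_d)|/d!.\tag{10}$$

**Proof of Lemma 5.2.** At an execution of step 5, let $d=\dim S\ge1$ and $\Lambda=\mathbb Z^n\cap S$. Since $S'=S$, there are independent $h_1,\dots,h_d\in\Lambda$ with $\eta h_i\in K-K$. In particular, $K$ is $d$-dimensional. Define

$$\Phi=\frac{\mathrm{vol}_d(K)}{\eta^d\det\Lambda}.$$

Using (10), $\det\Lambda\ge1$ and $\eta\le D$, we get

$$n^{-n}\le\Phi\le(D/\eta)^n.\tag{11}$$

Let $K^+$ be the body after the cut. At the next execution of step 5, if there is one, the body is $\tilde K=K^+\cap(b+\tilde S)$ for a subspace $\tilde S\subseteq S$ of dimension $d-k$. This holds because all intervening slices pass through the same point $b$. We claim that the new potential satisfies

$$\tilde\Phi\le(n+1)^{2k}(1-1/e)\,\Phi.\tag{12}$$

For $k=0$ this is Grünbaum's inequality. Suppose $k\ge1$, and let $w$ minimize $\langle c,\cdot\rangle$ on $K$. By Minkowski–Radon, $K^+$ contains $w+(K-w)/(d+1)$. Hence $\eta h_i/(d+1)\in K^+-K^+$ for every $i$.

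Let $\Pi$ project $S$ orthogonally onto $S\cap\tilde S^\perp$. The lattice $\tilde\Lambda=\Lambda\cap\tilde S$ spans $\tilde S$, so $\Pi\Lambda$ is a lattice of determinant $\det\Lambda/\det\tilde\Lambda$. Some $k$ of the vectors $\Pi h_i$ are independent. By (10),

$$\mathrm{vol}_k(\Pi K^+)\ge\frac1{k!}\Big(\frac\eta{d+1}\Big)^k\frac{\det\Lambda}{\det\tilde\Lambda}.$$

The Rogers–Shephard inequality now gives

$$\tilde\Phi\le\binom dk k!\,(d+1)^k\,\frac{\mathrm{vol}_d(K^+)}{\eta^d\det\Lambda}.$$

Since $\binom dk k!\le d^k$, Grünbaum's inequality yields (12).

The dimension drops sum to at most $n$. If step 5 is executed $T$ times, then (11) and (12) imply

$$n^{-n}\le(D/\eta)^n(n+1)^{2n}(1-1/e)^{T-1}.$$

Thus $T\le1+3n\ln((n+1)^3D/\eta)$. Substitute $\eta$ and add the initial query. There are at most $n$ slices, so the algorithm stops. ∎

**Proof of Theorem 5.2.** The final state is settled. In step 4, $F=\{b\}$. In step 6, $z$ minimizes every objective on $F$, and $b$ is lexicographically no worse.

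Let $F^\circ$ be the affine subspace in the first settled state. At most n slices precede it, so Lemma 5.1 gives $d_H(X_{F^\circ},\mathcal X_g^*)\le\delta$. Consequently $|\min_{X_{F^\circ}}f-f^*|\le C_f\delta$.

All later best points lie in $\mathcal Z\cap F^\circ$ and are lexicographically no worse. The output therefore lies in $X_{F^\circ}$, and its $f$-value is at most $\min_{X_{F^\circ}}f+C_f\delta$. It is thus $\delta$-accurate.

Lemma 5.2 gives the query bound. For $\kappa=M^{n-1}$, use $n\log(n+1)=O(n^2\log M)$. ∎

### C.3 Euclidean balls

**Proof of Lemma 5.3.** Translate the center to $0$, and put $R=D/2$ and $\gamma=\delta/n$. Let $s$ be the piecewise linear interpolant of $t^2$ on $\gamma\mathbb Z$. Then $t^2\le s(t)\le t^2+\gamma^2/4$. Define

$$\mathcal Z'=\Big\{x\in[-R,R]^n:\sum_js(x_j)\le R^2\Big\}\subseteq\mathcal Z.$$

On $[-R,R]$, the slopes of $s$ are $\gamma$ times integers of absolute value at most $D/\gamma+1$. Hence $\mathcal Z'$ is a polytope with integer normals of norm at most $\sqrt n(D/\gamma+1)\le2n^2D/\delta$.

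If $x,y\in\mathcal Z$ have their midpoint outside $\mathcal Z'$, then its squared norm exceeds $R^2-n\gamma^2/4$. The parallelogram law gives

$$\|x-y\|^2\le n\gamma^2\le\delta^2.\tag{13}$$

Take any $x\in\arg\min_{\mathcal Z}g$ and $y\in\arg\min_{\mathcal Z'}g$. If $g(x)<g(y)$, their midpoint has value below $g(y)$. It therefore lies outside $\mathcal Z'$, and (13) applies.

Otherwise the whole segment $[x,y]$, including $y$, minimizes $g$ on $\mathcal Z$. Let $y'$ be the point of $[x,y]\cap\mathcal Z'$ nearest to $x$. It minimizes $g$ on $\mathcal Z'$. Either $y'=x$, or (13) applies to $x$ and $y'$. ∎

**Proof of Corollary 5.1.** Apply Lemma 5.3 with $\delta/2$, and add the normals of $\mathcal Z'$ to $\mathcal A$. Then apply Theorem 5.2 on $\mathcal Z'$, with accuracy $\delta/2$ and norm bound $\max\{M,4n^2D/\delta\}$. The distance error is at most $\delta$, and the value error is at most $3C_f\delta/2$. ∎

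## D Proofs for Section 6

### D.1 Computable losses

For a piecewise quadratic loss, use the right derivative at $(s+t)/2$.

For rational $u$, write $e^u=2^{u/\ln2}$ and split off an integer close to the exponent. This gives a floating approximation of $e^u$ with relative error $\xi$, in time polynomial in the length of $u$ and $\log(1/\xi)$. For the exponential loss, take $u=(s+t)/2$ and $\xi=\min\{t-s,1\}/16$.

For $\varphi(u)=\log(1+e^u)$, first shrink $[s,t]$ to a nondegenerate interval on one side of $0$. On the negative side, $\varphi'(u)=e^u/(1+e^u)$ and $(\ln\varphi')'\ge1/2$. The same choice of $u$ and $\xi$ therefore works. On the positive side, use $\varphi'(u)=1-\varphi'(-u)$.

Computability is preserved by positive rational weights and by rational affine changes of the argument.

### D.2 Compressing floating sums

**Lemma D.1.** Given a vector $\beta$ of floating sums and an integer $U\ge1$, one can compute in polynomial time an integer vector $\bar\beta$ such that

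$$\mathrm{sign}\langle\bar\beta,z\rangle=\mathrm{sign}\langle\beta,z\rangle\qquad\text{for all integer }z\text{ with }\|z\|_\infty\le U.$$

**Proof.** After clearing denominators, write $\beta=\sum_l2^{E_l}v_l$ with integer vectors $v_l$ and $E_1>E_2>\cdots$. Let $\Delta$ be the least positive integer with $2^\Delta>U\sum_l\|v_l\|_1$. Split the terms into blocks at every gap $E_l-E_{l+1}\ge\Delta$. Shorten these gaps to $\Delta$, and shift the last exponent to $0$. The result $\bar\beta$ has polynomial length.

Consider a block with last exponent $E$. Its contribution to the inner product with $z$ is either zero or at least $2^E$ in absolute value. All later blocks together contribute less than $2^E$ in absolute value. Thus, both before and after compression, the first block with nonzero contribution determines the sign. Compression multiplies each block by a positive number. ∎

### D.3 Proofs of Theorem 6.1 and Corollary 6.1

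We use the following consequence of the ellipsoid method [13, Sections 4.3, 6.4 and 6.5]. Suppose a nonempty polytope has a known polynomial bound on the encoding length of its vertices, and a polynomial-time exact separation algorithm. Then one can compute its affine hull and a relative interior point in polynomial time. One can also find a point of it that minimizes a polynomial-time evaluable convex function within additive error $\xi$, in time polynomial in the input length and $\log(1/\xi)$.

**Proof of Theorem 6.1.** Decrease $\delta$ to a power of two, and rescale the features to integers. If $\mathcal Z$ is a polytope, let $\mathcal Z'=\mathcal Z$, with integer normals. If it is a ball, obtain $\mathcal Z'$ from Lemma 5.3 with $\delta/2$.

Let $\mathcal A$ consist of the features and the normals of $\mathcal Z'$. We never list $\mathcal A$. We only need an integer bound $M$ on its norms, which has polynomial length. Put $\kappa=M^{n-1}$ and $\tau=\delta/(2n\kappa)$.

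*Step 1: discretizing the losses.* Let $\psi_i$ be continuous and piecewise linear. On $[j\tau,(j+1)\tau]$, its slope is the floating sum that Definition 6.1 returns for $\varphi_i$ and this interval. The slopes are nondecreasing, so $\psi_i$ is convex. For every $s$ and every $w\ge\tau$, the right derivatives satisfy

$$\varphi_i'(s)\le\psi_i'(s+w),\qquad\psi_i'(s)\le\varphi_i'(s+w).\tag{14}$$

Let $\tilde g=\sum_i\psi_i(\langle a_i,\cdot\rangle)$ and $P=\arg\min_{\mathcal Z'}\tilde g$.

*Step 2: $d_H(P,\mathcal X_g^*)\le\delta$.* Take $x\in\arg\min_{\mathcal Z'}g$ and $y\in P$. Decompose $y-x$ by Lemma 3.1, and put

$$q=\sum_j\min\{\lambda_j,\tau\}h_j,\qquad p=y-x-q.$$

If $\langle a_i,p\rangle\ne0$, then some $j$ has $\lambda_j>\tau$ and $|\langle a_i,h_j\rangle|\ge1$. Hence $\langle a_i,q\rangle$ has the same sign as $\langle a_i,p\rangle$ and absolute value at least $\tau$. Integrating the appropriate inequality in (14) gives

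$$\varphi_i(\langle a_i,x+p\rangle)-\varphi_i(\langle a_i,x\rangle)\le\psi_i(\langle a_i,y\rangle)-\psi_i(\langle a_i,y-p\rangle).$$

This also holds when $\langle a_i,p\rangle=0$. Both $x+p$ and $y-p$ lie in $\mathcal Z'$, so summing over $i$ gives

$$0\le g(x+p)-g(x)\le\tilde g(y)-\tilde g(y-p)\le0.$$

Thus $x+p=y-q$ minimizes $g$ on $\mathcal Z'$, and $y-p=x+q$ lies in $P$. Since $\|q\|\le\delta/2$, Step 2 follows, using Lemma 5.3 in the case of a ball.

*Step 3: the vertices of $P$ have polynomial length.* Each vertex satisfies $n$ independent equations, each of which is a constraint equation of $\mathcal Z'$ or has the form $\langle a_i,x\rangle=j\tau$. Otherwise it would be the midpoint of a segment in $\mathcal Z'$ on which $\tilde g$ is affine, and hence constant. Since $\mathcal Z'$ is bounded, these equations have polynomial length. Cramer's rule gives a computable polynomial bound.

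*Step 4: exact separation for $P$.* Let $x$ be rational. If $x\notin\mathcal Z'$, return a violated constraint. For the polytope of Lemma 5.3, one is found from the box or from the active pieces of $s$.

Otherwise, compute the left and right slopes $\beta_i^-\le\beta_i^+$ of $\psi_i$ at $\langle a_i,x\rangle$. The directional derivative of $\tilde g$ at $x$ is

$$\Psi(d)=\sum_i\max\{\beta_i^-\langle a_i,d\rangle,\ \beta_i^+\langle a_i,d\rangle\}.$$

By Step 3, we can compute an integer $V\ge\kappa$, of length polynomial in the input and in $x$, with the following property. For each vertex $v$ of $P$, some positive multiple of $v-x$ is an integer vector of norm at most $V$.

Compress the $2m$ slopes by Lemma D.1 with $U=MV$, and let $\bar\Psi$ be the resulting function. Compression preserves $\beta_i^-\le\beta_i^+$. Hence $\bar\Psi$ and $\Psi$ have the same sign at every integer vector of norm at most $V$.

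We claim that $x\in P$ if and only if $\bar\Psi\ge0$ on the cone of feasible directions at $x$.

- Suppose $x\in P$, and decompose a feasible direction $d$ by Lemma 3.1. Each $h_j$ is a feasible direction, so $\Psi(h_j)\ge0$ and hence $\bar\Psi(h_j)\ge0$. The signs in the decomposition agree, so $\bar\Psi(d)=\sum_j\lambda_j\bar\Psi(h_j)\ge0$.
- Suppose $x\notin P$. Every vertex $v$ of $P$ satisfies $\Psi(v-x)\le\tilde g(v)-\tilde g(x)<0$, so $\bar\Psi(v-x)<0$.

In the second case, $c=\sum_i\bar\beta_i^+a_i$ satisfies $\langle c,v-x\rangle\le\bar\Psi(v-x)<0$ for every vertex $v$. It therefore strictly separates $x$ from $P$.

The test in the claim is a linear program of polynomial size. This is immediate when $\mathcal Z'$ is given by a list of inequalities. For the polytope of Lemma 5.3, the only additional constraint, when active, is $\sum_j\max\{s'_-(x_j)d_j,s'_+(x_j)d_j\}\le0$, which needs $n$ auxiliary variables.

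*Step 5: the upper level.* By Steps 3 and 4, we can compute in polynomial time a point $\hat x\in P$ with $f(\hat x)\le\min_Pf+C_f\delta$. By Step 2, it is $\delta$-accurate. ∎

**Proof of Corollary 6.1.** Let $g$ be the given sum and $x^*$ its minimizer. By uniqueness, no $d\ne0$ satisfies $\langle a_i,d\rangle\le0$ for all $i$. Hence $\mathcal Z=\{x:\langle a_i,x\rangle\le m\text{ for all }i\}$ is a polytope. It contains $x^*$, because $\langle a_i,x^*\rangle\le g(x^*)\le g(0)\le m$. Apply Theorem 6.1 with $f=0$ and $C_f=1$. ∎
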